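\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spn}{\operatorname{span}_{+}}

\title{The Information Projection via the Parallelogram Law:\\ Existence, Representation, and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information projection minimizes relative entropy over a constraint set. For sets defined by infinitely many moment inequalities, the main theorem of Tabri states that the projection exists, that it is the normalized exponential of the solution of a dual problem, and that this solution is generated by the binding constraints. We show that the theorem is false as stated, and give a short proof of all its conclusions under corrected hypotheses. The proof rests on the fact that $e^{y_n/2}$ is Cauchy in $L_2$ whenever $y_n$ is a minimizing sequence for the dual. It uses no duality theorem, no differentiability of the dual objective, and no extreme points. Tabri's reparametrization and discretization theorems follow in a few lines. In particular, all three theorems hold verbatim when his three assumptions are imposed together and the set of moment functions is closed.
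\end{abstract}

\section{Introduction}

Let $Q$ be a probability distribution on $(\Omega,\mathcal F)$, and let $\{f_\gamma:\gamma\in\Gamma\}$ be a family of measurable real functions. The $I$-projection of $Q$ onto the corresponding moment inequality model is the solution of
\begin{equation}\label{primal}
\begin{aligned}
\text{minimize}&\quad m(p)=\int_\Omega p\log p\,dQ\quad\text{over probability densities }p\in L_1(Q),\\
\text{subject to}&\quad \int_\Omega f_\gamma\,p\,dQ\le 0\quad\forall\gamma\in\Gamma.
\end{aligned}
\end{equation}
Tabri~\cite{Tabri} studies this problem for infinite $\Gamma$ through its dual, which minimizes $\int e^y\,dQ$ over a cone $\D$ generated by the functions $-f_\gamma$. His main result is his Theorem~1.\footnote{Statements and numbering refer to the manuscript of~\cite{Tabri} whose Section~4 contains three theorems, on representation, reparametrization and discretization. We have not compared it with the typeset journal article.} With his assumptions numbered as in Section~\ref{sec:main} below, it makes two claims.
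\begin{itemize}
\item[(T1)] Under Assumption~\ref{A1}, the dual has a unique solution $y_0$, and $p_Q=e^{y_0}/\int e^{y_0}\,dQ$ solves~\eqref{primal}.
\item[(T2)] If Assumption~\ref{A2} also holds and $Q$ violates a constraint, then $y_0$ lies in the closed convex cone of $L_1(Q)$ generated by those $-f_\gamma$ whose constraints bind at $p_Q$.
\end{itemize}

Neither claim can be proved in this generality, because both fail on a two-point sample space. We therefore prove a corrected theorem. We obtain (T1) under three further conditions: exponential moments, uniform integrability, and a Slater condition. The first two follow from assumptions that are already made elsewhere in~\cite{Tabri}, and we show by example that none of the three can be deleted. We obtain (T2) under Tabri's own exponential moment assumption, provided that limits of moment functions may count as binding.

The proof is simple because it does not look for a minimizer inside $\D$. The parallelogram law in $L_2(Q)$ produces $y_0$ as the limit of any minimizing sequence. One inequality, obtained by monotone convergence, then shows that $p_Q$ is both feasible and optimal. Only afterwards do we check that $y_0\in\D$.

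The method has well-known antecedents. Csisz\'ar~\cite{Cs75} proved the existence of $I$-projections by applying a parallelogram identity to minimizing sequences of the primal problem. Csisz\'ar and Mat\'u\v{s}~\cite{CM03,CM08} proved the convergence of optimizing sequences in log-convex sets and exponential families, and our first step is an $L_2$ form of their idea. L\'eonard~\cite{Leonard} obtains primal existence, equality of values and a dual representation from conjugate duality in Orlicz spaces, while the proof in~\cite{Tabri} relies on the duality theorem of Bhattacharya and Dykstra~\cite{BD}. None of these results is used below. Our contribution is the short derivation, together with the corrections.

Section~\ref{sec:ex} gives the two-point counterexample, and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:disc} examines the hypotheses and compares the two proofs. Two short lemmas are proved in the Appendix.

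\section{Illustrative Example: Bounds on a Defect Rate}\label{sec:ex}

Let $Q$ be uniform on $\Omega=\{0,1\}$, where $\omega=1$ indicates a defective item. Fix $c\in\{0,1/4\}$ and put $f_\gamma(\omega)=\omega-\gamma$ for $\gamma\in\Gamma=(c,1]$. Together, the constraints say that the defect rate is at most $c$, which $Q$ violates. The $f_\gamma$ are uniformly bounded and all negative at $\omega=0$, so Assumptions~\ref{A1}--\ref{A3} below hold. The cone $\D$, defined in~\eqref{dual}, consists of the functions $y(\omega)=\alpha(t-\omega)$ with $\alpha\ge0$ and $t\in[c,1]$, and
\[
\int_\Omega e^y\,dQ=\tfrac12\,e^{\alpha t}\,(1+e^{-\alpha}).
\]

If $c=0$, this expression always exceeds $1/2$, and it tends to $1/2$ when $t=0$ and $\alpha\to\infty$. The dual has no solution, so (T1) fails. The $I$-projection exists, but it vanishes at $\omega=1$.

If $c=1/4$, the minimum is attained at $t=1/4$ and $\alpha=\log 3$. Thus $y_0\neq0$, and the defect rate under $p_Q$ is $1/4$. Since $1/4\notin\Gamma$, no constraint binds, so (T2) fails.

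\section{Setup and Preliminaries}\label{sec:setup}

We write $\E$ for integration with respect to $Q$ and $\|\cdot\|_r$ for the norm of $L_r(Q)$. Functions that agree almost surely are identified, and $0\cdot\infty=0\log0=e^{-\infty}=0$. Closures are taken in the norm of $L_1(Q)$. The set $\spn(X)$ consists of $0$ and the finite nonnegative combinations of elements of $X$. Put
\[
\V=\{-f_\gamma:\gamma\in\Gamma\},\qquad K=\overline{\operatorname{co}}(\V)=\overline{\operatorname{co}}(\Vb),\qquad Z(y)=\E[e^y],
\]
where $\V\subset L_1(Q)$ throughout. Let $\M$ be the convex set of densities $q$ with $m(q)<\infty$ and $\E[qv]\ge0$ for all $v\in\V$. Let $\M^\oplus$ be the set of measurable extended real functions $y$ such that $\E[qy]$ is defined and nonnegative for all $q\in\M$. The dual problem of~\cite{Tabri} is
\begin{equation}\label{dual}
z=\inf\{Z(y):y\in\D\},\qquad \D=\M^\oplus\cap\bigcup_{\alpha\ge0}\alpha K .
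\end{equation}
The set $\D$ is a convex cone containing $\V$ and $0$, so $z\le1$. A \emph{minimizing sequence} is a sequence $y_n\in\D$ with $Z(y_n)<\infty$ and $Z(y_n)\to z$.

A closed convex set that contains $\V$ also contains $K$. Applied to sublevel sets, this gives
\begin{equation}\label{hull}
\sup_K\Phi=\sup_\V\Phi\quad\text{for every convex lower semicontinuous }\Phi:L_1(Q)\to(-\infty,\infty].
\end{equation}
The functional $Z$ is convex, and it is lower semicontinuous by Fatou's lemma.

We also use the textbook description of the closed convex hull of a compact set \cite[Theorems 3.20, 3.27 and 3.28]{Rudin}. Suppose that $\Vb$ is compact, and let $\Upsilon\subset C(\Vb)^*$ be the set of finite nonnegative Borel measures on $\Vb$. For each $\xi\in\Upsilon$ there is a unique $T\xi=\int v\,d\xi(v)\in L_1(Q)$ such that
\begin{equation}\label{bary}
\E[h\,T\xi]=\int_{\Vb}\E[hv]\,d\xi(v)\quad\forall h\in L_\infty(Q),
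\end{equation}
and $T$ maps the probability measures onto $K$. Hence $T(\Upsilon)=\bigcup_{\alpha\ge0}\alpha K$.

\section{Main Results}\label{sec:main}

The three assumptions of~\cite{Tabri} are as follows.

\begin{assumption}\label{A1}
(i) $Z(\alpha v)<\infty$ for some $v\in\V$ and $\alpha>0$; (ii) $\V$ is bounded in $L_1(Q)$; (iii) the event $A=\{\omega:v(\omega)>0\ \forall v\in\V\}$ has $Q(A)>0$.
\end{assumption}
\begin{assumption}\label{A2}
$\Vb$ is compact.
\end{assumption}
\begin{assumption}\label{A3}
$\sup_{v\in\V}Z(\alpha v)<\infty$ for each $\alpha>0$.
\end{assumption}

For (T1) we add the following conditions to Assumption~\ref{A1}.
\begin{itemize}
\item[(E)] $Z(\alpha v)<\infty$ for every $v\in\V$ and $\alpha>0$.
\item[(U)] $\V$ is uniformly integrable.
\item[(S)] $\inf_{v\in\V}\E[hv]>0$ for some measurable $h:\Omega\to[0,1]$.
\end{itemize}
Assumption~\ref{A3} implies (E), and Assumption~\ref{A2} implies (U). If $\V$ is compact, then Assumption~\ref{A1} implies (S) with $h=1_A$, because $v\mapsto\E[1_Av]$ is continuous and positive on $\V$.

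\begin{theorem}[Existence and representation]\label{T1}
Suppose that Assumption~\ref{A1} holds. There is a measurable $y_0:\Omega\to[-\infty,\infty)$ such that $e^{y_n}\to e^{y_0}$ in $L_1(Q)$ for every minimizing sequence, and $Z(y_0)=z>0$. Any solution of~\eqref{dual} equals $y_0$. Put $p_Q=e^{y_0}/z$.
\begin{enumerate}
\item Under \textup{(E)}, $p_Q$ is the unique solution of~\eqref{primal}, and $m(p_Q)=-\log z$.
\item Under \textup{(U)} and \textup{(S)}, $y_0\in\D$, so that $y_0$ is the unique solution of~\eqref{dual}.
\item If Assumptions~\ref{A2} and~\ref{A3} hold and $y_0\in\D$, then $y_0\in\overline{\spn(B^*)}$, where
\[
B^*=\{v\in\Vb:\E[p_Qv]=0\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y,y'\in\D$ have finite objective values. Their midpoint lies in $\D$, so
\begin{equation}\label{para}
\|e^{y/2}-e^{y'/2}\|_2^2=Z(y)+Z(y')-2Z\Big(\frac{y+y'}2\Big)\le Z(y)+Z(y')-2z .
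\end{equation}
Hence $e^{y_n/2}$ converges in $L_2(Q)$ along every minimizing sequence, always to the same nonnegative limit, which we write as $e^{y_0/2}$. By the Cauchy--Schwarz inequality, $e^{y_n}\to e^{y_0}$ in $L_1(Q)$, and so $Z(y_0)=z$. A solution of~\eqref{dual} gives a constant minimizing sequence and therefore equals $y_0$. By Lemma~\ref{L1},
\begin{equation}\label{weak}
y_0\in\M^\oplus\qquad\text{and}\qquad z\ge e^{-m(q)}\quad\forall q\in\M .
\end{equation}
Since $1_A/Q(A)\in\M$, we have $z>0$. From now on, fix a minimizing sequence $y_n$, and let $\E_P$ denote expectation under $dP=p_Q\,dQ$. Note that $y_0$ is finite $P$-almost surely.

\medskip\noindent{\bf Part 1.}
Take $y\in\D$ with $Z(y)<\infty$, and let $0<t<1$. H\"older's inequality and the bound $|a^{1-t}-b^{1-t}|\le|a-b|^{1-t}$ give
\[
\|e^{(1-t)y_n+ty}-e^{(1-t)y_0+ty}\|_1\le\|e^{y_n}-e^{y_0}\|_1^{1-t}\,Z(y)^t\longrightarrow0 .
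\]
As $(1-t)y_n+ty\in\D$, it follows that $Z((1-t)y_0+ty)\ge z$, that is,
\[
\E_P\Big[\frac{e^{t(y-y_0)}-1}{t}\Big]\ge0 .
\]
The integrand is at most $e^{y-y_0}-1$, which is $P$-integrable, and it decreases to $y-y_0$ as $t\downarrow0$. By monotone convergence,
\begin{equation}\label{var}
y-y_0\in L_1(P)\quad\text{and}\quad\E_P[y-y_0]\ge0\qquad\text{whenever }y\in\D\text{ and }Z(y)<\infty .
\end{equation}
The choice $y=0$ gives $y_0\in L_1(P)$ and
\begin{equation}\label{upper}
m(p_Q)=\E_P[y_0]-\log z\le-\log z .
\end{equation}
By (E) we may also choose $y=\alpha v$ for any $v\in\V$ and $\alpha>0$. Then $\E_P[v]\ge\E_P[y_0]/\alpha$, and letting $\alpha\to\infty$ shows that $p_Q\in\M$. Comparing~\eqref{weak} with~\eqref{upper}, we conclude that $p_Q$ is optimal, that $m(p_Q)=-\log z$, and that $\E_P[y_0]=0$. The solution is unique because $m$ is strictly convex on $\M$.

\medskip\noindent{\bf Part 2.}
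Write $y_n=\alpha_nk_n$ with $\alpha_n\ge0$ and $k_n\in K$, and let $\delta>0$ be the infimum in (S). By~\eqref{hull} with $\Phi(y)=-\E[hy]$,
\begin{equation}\label{slater}
\delta\alpha_n\le\E[hy_n]\le Z(y_n),
\end{equation}
so the $\alpha_n$ are bounded. By (U) and~\eqref{hull} with $\Phi(y)=\E[(|y|-r)^+]$, $r>0$, the set $K$ is uniformly integrable. Hence so is $\{y_n\}$. Pass to a subsequence along which $\alpha_n\to\alpha$ and $y_n\to y_0$ almost surely. By Vitali's theorem, $y_0\in L_1(Q)$ and $\|y_n-y_0\|_1\to0$. If $\alpha=0$, then $y_0=0$ because $K$ is bounded. Otherwise $y_0/\alpha=\lim k_n\in K$. Together with~\eqref{weak}, this gives $y_0\in\D$.

\medskip\noindent{\bf Part 3.}
Write $y_0=T\xi$ with $\xi\in\Upsilon$. We have $p_Q\in\M$ by Part~1 and $\Vb\subset\D$ by Lemma~\ref{L2}. Thus $\E_P[v]\ge0$ for every $v\in\Vb$, and Young's inequality~\eqref{young} gives
\[
\E_P|v|\le2\,\E_P[v^+]\le2\,(m(p_Q)+1+Z(v)).
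\]
The right side is bounded on $\Vb$, by Assumption~\ref{A3} and~\eqref{hull}. We may therefore take $h=\min(p_Q,r)$ in~\eqref{bary} and let $r\to\infty$ by dominated convergence, which yields
\[
0=\E_P[y_0]=\int_{\Vb}\E_P[v]\,d\xi(v).
\]
The integrand is nonnegative, so $\xi$ is concentrated on $B^*$. By~\eqref{bary}, every continuous linear functional that is nonnegative on $B^*$ is then nonnegative at $y_0$. The Hahn--Banach theorem gives $y_0\in\overline{\spn(B^*)}$.
\end{proof}

Parts 1 and 2 together give the conclusion of (T1). When $\V$ is closed, $B^*$ is the set of binding moment functions, and Part~3 gives the conclusion of (T2).

\begin{remark}
Inequalities~\eqref{weak}--\eqref{upper} do not use (E). Under Assumption~\ref{A1} alone, therefore, the conclusion of (T1) holds if and only if $y_0\in\D$ and $p_Q$ satisfies the moment inequalities. Given $y_0\in\D$, it is enough that each $v\in\V$ has $Z(y_0+sv)<\infty$ for some $s>0$: take $y=y_0+sv$ in~\eqref{var}. This covers every case in which the dual is attained and its objective is differentiable at the solution, as the argument in~\cite{Tabri} requires.
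\end{remark}

We turn to the reparametrized dual of~\cite{Tabri}, which is
\begin{equation}\label{redual}
\inf\{Z(T\xi):\xi\in\Upsilon\}.
\end{equation}

\begin{theorem}[Reparametrization]\label{T2}
Under Assumptions~\ref{A1}--\ref{A3}, problem~\eqref{redual} has value $z$, and its solution set is $\{\xi\in\Upsilon:T\xi=y_0\}$. This set is nonempty if \textup{(S)} holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{L2}, $T(\Upsilon)=\D$. So the two values agree, and $\xi$ solves~\eqref{redual} exactly when $T\xi$ solves~\eqref{dual}. Now apply Theorem~\ref{T1}.
\end{proof}

To discretize, let $\epsilon_j\downarrow0$, and choose finite sets $\V_j\subset\Vb$ such that each element of $\V$ is within distance $\epsilon_j$ of $\V_j$. The scheme of~\cite{Tabri} is the case in which $\V_j$ contains one point from each cell of a finite partition of $\Vb$ into sets of diameter at most $\epsilon_j$. The finite programs are
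\begin{equation}\label{finite}
z_j=\inf\{Z(y):y\in\spn(\V_j)\}.
\end{equation}

\begin{theorem}[Discretization]\label{T3}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let $\xi_j\in\Upsilon$ be supported on $\V_j$ and satisfy $Z(T\xi_j)-z_j\to0$, as exact solutions of~\eqref{finite} do.
\begin{enumerate}
\item $z_j\to z$, and $e^{T\xi_j}/Z(T\xi_j)\to p_Q$ in $L_1(Q)$.
\item Each weak-star accumulation point of $\{\xi_j\}$ solves~\eqref{redual}.
\item The infimum in~\eqref{finite} is attained if $\V_j\subset\V$ or if \textup{(S)} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Part 1.} By Lemma~\ref{L2}, $\spn(\V_j)\subset\D$ and $z_j\ge z$. Let $\alpha\ge0$ and $k\in K$. Applying~\eqref{hull} to the distance from the compact convex set $\operatorname{co}(\V_j)$, we find $k_j\in\operatorname{co}(\V_j)$ with $\|k_j-k\|_1\le\epsilon_j$. By Lemma~\ref{L2}, $z_j\le Z(\alpha k_j)\to Z(\alpha k)$. Taking the infimum over $\alpha$ and $k$ gives $\limsup z_j\le z$. Hence $T\xi_j$ is a minimizing sequence, and Theorem~\ref{T1} gives the convergence of the densities.

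\medskip\noindent{\bf Part 2.} For $\eta>0$, the set $\{y\in L_1(Q):Z(y)\le z+\eta\}$ is closed and convex, hence weakly closed. By~\eqref{bary}, $T$ is continuous from the weak-star topology to the weak topology. Thus $\{\xi\in\Upsilon:Z(T\xi)\le z+\eta\}$ is weak-star closed. It contains $\xi_j$ for all large $j$, so it contains every accumulation point. Let $\eta\downarrow0$.

\medskip\noindent{\bf Part 3.} Take $h=1_A$ in the first case and $h$ from (S) in the second. Then $\delta=\min_{v\in\V_j}\E[hv]>0$. As in~\eqref{slater}, $Z(\sum_va_vv)\ge\delta\sum_va_v$ for all $a\in[0,\infty)^{\V_j}$. As a function of $a$, the objective is thus lower semicontinuous with bounded sublevel sets, and it attains its infimum.
\end{proof}

The two convergence statements of \cite[Theorem~3]{Tabri} therefore need no added hypothesis. Its assertion that the finite programs have solutions does need one, and so does the existence assertion of \cite[Theorem~2]{Tabri}. Indeed, in Section~\ref{sec:ex} with $c=0$, problem~\eqref{redual} has no solution, and neither does~\eqref{finite} when $\V_j$ contains the function $-\omega\in\Vb$.

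\begin{corollary}
If Assumptions~\ref{A1}--\ref{A3} hold and $\V$ is closed, then every conclusion of Theorems 1, 2 and 3 of~\cite{Tabri} holds as stated there.
\end{corollary}
\begin{proof}
The set $\V=\Vb$ is compact, so (E), (U) and (S) hold and $B^*\subset\V$. Apply Theorems~\ref{T1}--\ref{T3}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Hypotheses of Theorem~\ref{T1}}

The case $c=0$ of Section~\ref{sec:ex} satisfies Assumption~\ref{A1}, (E) and (U), so (S) cannot be deleted from the corrected (T1). The case $c=1/4$ satisfies all three assumptions and (S), so $\Vb$ cannot be replaced by $\V$ in the definition of $B^*$. The next two examples treat (E) and (U). In both, $\Omega=\{0,1,2,\dots\}$ and $Q(\{n\})=2^{-n-1}$, so that $\E[\omega]=1$ and $\E[\omega^2]=3$. We write $d_n=2^{n+1}1_{\{n\}}$ for the density of the point mass at $n$.

\begin{example}[Condition (E) cannot be deleted]\label{exE}
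Let $u(\omega)=\omega^2-4$ and $\V=\{1-t+tu:0\le t\le1\}$. This set is compact and contains the constant $1$, and its elements are at least $1$ on $\{\omega\ge3\}$. Thus Assumptions~\ref{A1} and~\ref{A2}, (U) and (S) hold. Here $\D=\{a+bu:a,b\ge0\}$, and $Z(a+bu)=\infty$ if $b>0$. Hence $y_0=0$ and $p_Q=1$, which is infeasible because $\E[u]=-1$.

In fact there is no $I$-projection. For $n\ge2$ and $t_n=1/(n^2-3)$, the density $q_n=1-t_n+t_nd_n$ has $\E[q_nu]=0$ and is feasible. By convexity, $m(q_n)\le t_n(n+1)\log2\to0$, whereas $m$ vanishes only at the constant density. This effect of heavy tails goes back to Csisz\'ar~\cite{Cs84}.
\end{example}

\begin{example}[Condition (U) cannot be deleted]\label{exU}
Let $b=\E[\omega e^{-\omega}]/\E[e^{-\omega}]>0$, $w(\omega)=b-\omega$ and $p=e^w/Z(w)$. Then $\E[pw]=0$ and $p(n)\to0$. Let $\V$ consist of the functions
\[
v_n=w+p(n)-d_n,\qquad\text{for those }n\ge1\text{ with }p(n)\le b/2 .
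\]
They are bounded in $L_1(Q)$, and they satisfy $v_n\le3b/2$ and $v_n(0)\ge b$. So Assumptions~\ref{A1} and~\ref{A3}, (E) and (S) hold. Since $\E[pv_n]=0$, we have $p\in\M$, and~\eqref{weak} gives $z\ge e^{-m(p)}=Z(w)$. By bounded convergence, $e^{v_n}\to e^w$ in $L_1(Q)$. Hence $v_n$ is a minimizing sequence and $y_0=w$.

The continuous linear functional $\ell(y)=b\,\E[y]+(1-b)\,y(0)$ satisfies $\ell(w)=0$ and $\ell(v_n)=p(n)-b\le-b/2$. By~\eqref{hull}, $\ell<0$ on $\D\setminus\{0\}$. Therefore $w\notin\D$, and the dual has no solution.
\end{example}

\subsection{Comparison with the Original Argument}

The proof of (T1) in~\cite{Tabri} first obtains a dual solution from coercivity and lower semicontinuity in $L_1(Q)$. It then differentiates $Z$ at that solution and invokes the duality theorem of~\cite{BD}. The examples locate three gaps in this route. Coercivity uses Assumption~\ref{A1}(iii) for $K$, but strict positivity need not survive closure (Section~\ref{sec:ex}). A coercive, convex, lower semicontinuous functional need not attain its infimum on $\D$ (Example~\ref{exU}). Finally, $Z$ may be infinite in feasible directions (Example~\ref{exE}).

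In our proof, \eqref{para} constructs $y_0$ and proves its uniqueness, and \eqref{var} replaces differentiation. Only weak duality is needed, and that is Jensen's inequality. For (T2), the vanishing of one integral replaces the Krein--Milman and Milman theorems. For the other two theorems, the second coercivity argument, the Skorohod representation and the Riemann sums all disappear.

The shorter argument also gives more. Theorem~\ref{T3} shows that the computed densities themselves converge, even if the dual has no solution. Moreover, apart from $\V\subset L_1(Q)$, Part~1 of Theorem~\ref{T1} and Parts~1 and~2 of Theorem~\ref{T3} use Assumption~\ref{A1} only through $\M\ne\emptyset$. They therefore apply to the stochastic dominance and random set models of~\cite{Tabri} in which Assumption~\ref{A1}(iii) fails, provided that some feasible density has finite entropy.

\appendix
\section{Intermediate Technical Results}

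We use Young's inequality $ab\le a\log a-a+e^b$ in the weaker form
\begin{equation}\label{young}
ab\le a\log a+e^b\qquad(a\ge0,\ b\in\mathbb R).
\end{equation}

\begin{lemma}\label{L1}
Let $y_n\in\D$, let $y:\Omega\to[-\infty,\infty)$ be measurable, and suppose that $e^{y_n}\to e^y$ in $L_1(Q)$. Then $y\in\M^\oplus$, and $Z(y)\ge e^{-m(q)}$ for every $q\in\M$.
\end{lemma}
\begin{proof}
Fix $q\in\M$, and pass to a subsequence with $y_n\to y$ almost surely. The functions $q\log q+e^{y_n}-qy_n$ are nonnegative by~\eqref{young}, and $\E[qy_n]\ge0$. Fatou's lemma gives
\[
0\le\E[q\log q+e^y-qy]\le m(q)+Z(y).
\]
So $qy$ is integrable and $\E[qy]\ge0$. By Jensen's inequality for the measure $q\,dQ$,
\[
Z(y)\ge\int_{\{q>0\}}e^{y-\log q}\,q\,dQ\ge e^{\E[qy]-m(q)}\ge e^{-m(q)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
Under Assumption~\ref{A3}, the map $y\mapsto e^y$ is continuous from $\alpha K$ into $L_1(Q)$ for each $\alpha\ge0$, and $\D=\bigcup_{\alpha\ge0}\alpha K$.
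\end{lemma}
\begin{proof}
By~\eqref{hull}, $\sup_{k\in K}\|e^{\alpha k}\|_2^2=\sup_{v\in\V}Z(2\alpha v)<\infty$. Hence $\{e^y:y\in\alpha K\}$ is uniformly integrable, and continuity follows from Vitali's theorem. Each $k\in K$ is the limit of a sequence $k_n\in\operatorname{co}(\V)\subset\D$. Then $e^{k_n}\to e^k$ in $L_1(Q)$, so $k\in\M^\oplus$ by Lemma~\ref{L1}.
\end{proof}

\end{document}
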